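# Near-minimum-size formulations for metric polytopes in graphs of small degree

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $G$ be a connected graph with $n$ nodes, $m$ edges and maximum degree $\Delta$. Nguyen, Minoux and Nguyen (2017) proved that the triangle inequalities of at most $m(n-2)$ triples of nodes give extended formulations for the metric polytope $\operatorname{METP}(G)$ and the metric cone $\operatorname{MET}(G)$. We give a polynomial-time rule that selects the triples according to the cut structure of $G$. It never exceeds that bound and still yields both formulations. When $\Delta=n^{o(1)}$, the resulting formulation of $\operatorname{METP}(G)$ is within a factor $n^{o(1)}$ of the smallest linear extended formulation of $\operatorname{METP}(G)$, and of any relaxation of the cut polytope contained in $\operatorname{METP}(G)$. The guarantee holds for each individual graph, against formulations with arbitrary auxiliary variables. For example, the minimum size is $n^{2-1/d+o(1)}$ for the $d$-dimensional grid with equal sides, for every fixed $d\ge2$.

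KEY WORDS: sparse graph, metric polytope, triangle inequalities, max-cut problem, extension complexity, hierarchical decomposition.

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes, $m$ edges and maximum degree $\Delta$. For $S\subseteq V$, the cut $\delta(S)$ is the set of edges with exactly one end in $S$. Logarithms are in base 2.

The *metric polytope* $\operatorname{METP}(G)$ consists of the points $x\in[0,1]^E$ satisfying the cycle inequalities of Barahona and Mahjoub (1986):

$$x(F)-x(C\setminus F)\le |F|-1\qquad\text{for all cycles } C \text{ and all } F\subseteq C \text{ with } |F| \text{ odd}. \tag{1}$$

It contains the cut polytope $\operatorname{CUTP}(G)$, the convex hull of the incidence vectors of cuts. Keeping only the inequalities with $|F|=1$ defines the *metric cone* $\operatorname{MET}(G)$, taken here inside the unit cube.

Now introduce a variable $x_{uv}\in[0,1]$ for every pair of nodes. The *triangle inequalities* of a triple $\{u,v,w\}$ are

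$$x_{uv}+x_{uw}+x_{vw}\le2, \tag{2}$$

$$x_{uv}\le x_{uw}+x_{vw},\qquad x_{uw}\le x_{uv}+x_{vw},\qquad x_{vw}\le x_{uv}+x_{uw}. \tag{3}$$

Call a set $\mathcal T$ of triples *sufficient* if the system (2), (3) for $\mathcal T$ projects onto $\operatorname{METP}(G)$ and the system (3) for $\mathcal T$ projects onto $\operatorname{MET}(G)$. Pairs that are neither edges nor contained in a triple can be dropped. A sufficient set therefore gives formulations with $O(|\mathcal T|+m)$ variables and inequalities.

Barahona (1993) showed that the set of all triples is sufficient. Lancia and Serafini (2011) obtained a formulation of size $O(nm)$ using other inequalities. Nguyen et al. (2017) proved that the set $\mathcal T'$ of the at most $m(n-2)$ triples containing an edge is sufficient. They also reached linear size for series-parallel graphs, and asked which other sparse graphs allow further reduction.

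To measure how much reduction is possible, define the *size* of a linear extended formulation as its number of inequalities. The *extension complexity* $\operatorname{xc}(P)$ is the least size of a formulation of $P$. Put

$$\rho(G)=\min\{\operatorname{xc}(P):\ \operatorname{CUTP}(G)\subseteq P\subseteq \operatorname{METP}(G)\}.$$

This is the size of the smallest linear relaxation of max-cut on $G$ that implies all the cycle inequalities. Since $\operatorname{CUTP}(G)$ is full-dimensional, $m\le\rho(G)\le\operatorname{xc}(\operatorname{METP}(G))$.

In Section 2, we associate a sufficient set of triples with any hierarchical decomposition of $G$. In Section 3, we show that a suitable decomposition gives, in polynomial time, a sufficient set $\mathcal T^*$ with

$$|\mathcal T^*|\le\min\Big\{m(n-2),\ \ 2^{O\left((\log n)^{3/4}(\log(\Delta\log n))^{1/4}\right)}\rho(G)\Big\}. \tag{4}$$

The factor in front of $\rho(G)$ is $n^{o(1)}$ when $\Delta=n^{o(1)}$, in particular for bounded degree. For such graphs, this answers the question of further reduction for $\operatorname{METP}(G)$ up to that factor. For large $\Delta$ the second bound in (4) can be vacuous, and we claim no optimality for $\operatorname{MET}(G)$. Section 4 treats grids and expanders.

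We know of no earlier formulation of $\operatorname{METP}(G)$ with such a graph-by-graph guarantee. The closest result of this kind is due to Aboulker et al. (2019). They determine the extension complexity of the correlation polytope of each graph in a proper minor-closed class, up to a constant factor in the exponent. Among polytopes of polynomial extension complexity, Pelleriti and Pokutta (2026) proved superquadratic lower bounds for the spanning tree polytope.

Several ingredients come from earlier work. Our construction combines the fan triangulations of Nguyen et al. (2017) with recursive separation, as in nested dissection (George (1973)) and in the spanning tree formulations of Aprile et al. (2021). The decompositions are those of Räcke (2002) and Harrelson et al. (2003). The lower bound uses the rectangle covering method (Yannakakis (1991), Fiorini et al. (2013)). Transferring a lower bound to an arbitrary graph by a low-congestion embedding follows Marx (2010), and the graph we embed resembles the clique-to-cycle construction of Lincoln et al. (2018). The principle that a dense set can depend strongly on only a few coordinates was applied to linear programs by Chan et al. (2016). The main additional difficulty here is that the relevant cycles may be long and may cross each other many times.

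## 2 A hierarchical formulation for $\operatorname{MET}(G)$ and $\operatorname{METP}(G)$

A *hierarchy* $\mathcal H$ is a family of nonempty subsets of $V$, called *clusters*. It contains $V$ and all singletons, and any two clusters are disjoint or nested. For a cluster $S$, let $\beta(S)=|\delta(S)|$ and let $\partial S$ be the set of nodes of $S$ with a neighbor outside $S$. Thus $|\partial S|\le\beta(S)$.

The parameter $\sigma$ will range over $1,2,4,\dots$. A cluster $S$ is *small at $\sigma$* if $\beta(S)\le\sigma$, and *large* otherwise. Its cost is

$$\varphi_\sigma(S)=\beta(S)\min\{\beta(S),\sigma\}.$$

For a cluster $K$ with $|K|\ge2$, let $\mathcal P_K(\sigma)$ be a minimum-cost partition of $K$ into clusters other than $K$, and let $M_K(\sigma)$ be its cost. Define

$$\Phi_K=\max_\sigma\frac{M_K(\sigma)^2}{\sigma},\qquad \Phi(\mathcal H)=\sum_{K\in\mathcal H,\ |K|\ge2}\Phi_K .$$

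Let $\sigma^*$ be the least power of two with $\sigma^*\ge m$. The function $M_K$ is nondecreasing, and it is constant from $\sigma^*$ on. All these objects can be computed by dynamic programming over $\mathcal H$. A partition either has a large part or costs the same as at $\sigma^*$, so

$$M_K(\sigma)\ge\min\{\sigma^2,M_K(\sigma^*)\}. \tag{5}$$

Call $K$ *compressible* if $\beta(K)^2\le M_K(\sigma^*)$. Every small part $S$ of $\mathcal P_K(\sigma)$ with $|S|\ge2$ is compressible. Indeed, optimality of the partition gives $\beta(S)^2=\varphi_\sigma(S)\le M_S(\sigma)$.

We attach two sets to $K$ and $\sigma$.

- The set of pairs $E_K(\sigma)$ consists of the edges of $G$ joining different parts of $\mathcal P_K(\sigma)$, together with all pairs inside $\partial S$ for each small part $S$.
- For $\sigma\ge2$, the set of roots $R_K(\sigma)$ is built as follows. For each part $L$ of $\mathcal P_K(\sigma/2)$ that is large at $\sigma/2$, include $\partial L$. If $L$ is contained in a small part $S$ of $\mathcal P_K(\sigma)$, include $\partial S$ as well.

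For a set $R$ of nodes and a set $D$ of pairs, let $R*D$ be the set of triples $\{u,v,w\}$ of distinct nodes with $u\in R$ and $vw\in D$. Put

$$\mathcal T(\mathcal H)=\bigcup_{K}\ \bigcup_{2\le\sigma\le\sigma^*}R_K(\sigma)*E_K(\sigma)\ \ \cup\bigcup_{K\text{ compressible}}\partial K*E_K(\sigma^*).$$

**Proposition 1** $|\mathcal T(\mathcal H)|=O(\Phi(\mathcal H)\log n)$.

*Proof:* Each part $S$ accounts for at most $\beta(S)/2$ edges of $E_K(\sigma)$. If it is small, it accounts for at most $\beta(S)^2/2$ further pairs. Hence $|E_K(\sigma)|\le M_K(\sigma)$.

Each large part $L$ of $\mathcal P_K(\sigma/2)$ has cost $\beta(L)\sigma/2$ and contributes at most $\beta(L)+\sigma\le3\beta(L)$ roots. Hence $|R_K(\sigma)|\le6M_K(\sigma)/\sigma$, and $|R_K(\sigma)*E_K(\sigma)|\le6\Phi_K$.

Let $K$ be compressible and put $M=M_K(\sigma^*)$. Then $|\partial K*E_K(\sigma^*)|\le M^{3/2}$. Taking $\sqrt M\le\sigma<2\sqrt M$ in (5) gives $M^{3/2}\le2\Phi_K$. Summing over $K$ and the $O(\log n)$ values of $\sigma$ completes the proof. ∎

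**Theorem 1** *For every hierarchy $\mathcal H$, the set $\mathcal T(\mathcal H)$ is sufficient.*

Fix a point $x$ satisfying the bounds $0\le x\le1$ and the inequalities (2), (3) for $\mathcal T(\mathcal H)$. Put $x_{uu}=0$, $\lambda_0(uv)=x_{uv}$ and $\lambda_1(uv)=1-x_{uv}$.

A *signed walk* is a sequence of nodes in which each step $uv$ carries a sign $\varepsilon\in\mathbb Z_2$. Loops $uu$ are allowed as steps. Its *length* is the sum of the values $\lambda_\varepsilon(uv)$, and its *parity* is the sum of the signs. Inequality (1) says that $C$, with sign 1 on $F$ and sign 0 elsewhere, has length at least 1.

**Lemma 1** *Suppose $\{u\}*D\subseteq\mathcal T(\mathcal H)$. A signed walk of parity $\varepsilon$ from $u$ to $v$, whose steps are loops or pairs of $D$, has length at least $\lambda_\varepsilon(uv)$.*

*Proof:* Use induction on the number of steps, together with

$$\lambda_{\varepsilon+\varepsilon'}(uw)\le\lambda_\varepsilon(uv)+\lambda_{\varepsilon'}(vw). \tag{6}$$

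For distinct $u,v,w$, this is (2) if $\varepsilon=\varepsilon'=1$, and one of the inequalities (3) otherwise. If two of the nodes coincide, it follows from $0\le x\le1$. ∎

**Lemma 2** *Let $K$ be a singleton or a compressible cluster, and let $u,v\in\partial K$. A signed walk of parity $\varepsilon$ from $u$ to $v$ along edges of $G[K]$ has length at least $\lambda_\varepsilon(uv)$.*

*Proof:* We use induction on $|K|$, the singleton case being trivial. Split the walk into maximal subwalks lying in single parts of $\mathcal P_K(\sigma^*)$. All these parts are small, and both ends of a subwalk in a part $S$ belong to $\partial S$. By induction, replacing each subwalk by one step of the same parity does not increase the length. The steps of the new walk are loops or pairs of $E_K(\sigma^*)$, so Lemma 1 applies. ∎

*Proof of Theorem 1:* By Barahona (1993), every point of $\operatorname{METP}(G)$ extends to a solution of (2), (3) for all triples, and every point of $\operatorname{MET}(G)$ extends to a solution of (3). It remains to derive (1).

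Let $K$ be the smallest cluster containing the nodes of the cycle $C$. For any $\sigma$, the cycle leaves every part $S$ of $\mathcal P_K(\sigma)$ that it meets. So it meets $\partial S$, and $\beta(S)\ge2$. Take the least $\sigma$ for which all the parts met by $C$ are small. Then $2\le\sigma\le\sigma^*$, and $C$ contains a node $w\in\partial L$ for some large part $L$ of $\mathcal P_K(\sigma/2)$.

Let $S$ be the part of $\mathcal P_K(\sigma)$ containing $w$. If $S\subseteq L$, then $w\in\partial S\cap R_K(\sigma)$. Otherwise $L\subseteq S$ and $\partial S\subseteq R_K(\sigma)$. In both cases $C$ contains a node $u\in\partial S\cap R_K(\sigma)$.

View $C$ as a signed walk of parity 1 from $u$ to $u$. By Lemma 2, its maximal subwalks inside parts of $\mathcal P_K(\sigma)$ can be replaced by single steps of the same parity without increasing the length. Lemma 1 then shows that the length is at least $\lambda_1(uu)=1$.

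If $|F|=1$, each walk in this argument has at most one step of sign 1. The case $\varepsilon=\varepsilon'=1$ of (6) is then never used, so (3) suffices. ∎

**Remark 1** For the *flat* hierarchy, which consists only of $V$ and the singletons, $\mathcal T(\mathcal H)\subseteq\mathcal T'$. Thus Theorem 1 contains the main theorem of Nguyen et al. (2017).

## 3 Near-minimality of the formulation in graphs of small degree

We use the following result. A set *separates* a pair if it contains exactly one of its two nodes.

**Theorem 2** (Harrelson et al. (2003)) *One can compute in polynomial time a hierarchy $\mathcal H_0$, with each node in at most $h=O(\log n)$ clusters, that has the following property. Suppose each cluster $S$ separates at most $\beta(S)$ members of a given list of pairs of nodes. Then one unit of flow can be sent between the nodes of every pair simultaneously, with load $O(\log^2n\log\log n)$ on each edge.*

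Write $\Phi=\Phi(\mathcal H_0)$. Let $\mathcal T^*$ be the smaller of $\mathcal T(\mathcal H_0)$ and the set given by the flat hierarchy. Our main result is the following.

**Theorem 3** *For every connected graph $G$,*

$$\Phi\le 2^{O\left((\log n)^{3/4}(\log(\Delta\log n))^{1/4}\right)}\rho(G).$$

*Consequently, $\mathcal T^*$ is a sufficient set, computable in polynomial time, that satisfies (4).*

The proof has two stages. We first construct a random closed chain of walks in which any three walks from different thirds of the chain rarely occur together. We then show that one inequality of an extended formulation can be responsible for only a small fraction of these chains.

Fix an integer $\ell\ge3$ and put $k=6\ell$.

**Lemma 3** *There are an indexed family of walks in $G$, called blocks, and a random sequence $\omega=(B_1,\dots,B_k)$ of blocks with the following properties. Give colors $1,2,3$ to the first, second and last third of the sequence.*

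1. *Together, the blocks visit each node at most $c=O(\Delta\log^4n)$ times.*
2. *Cyclically consecutive blocks of $\omega$ share a node.*
3. *Any three given blocks occur in $\omega$ with colors $1,2,3$ respectively with probability at most $\theta=k^3n^{3/\ell}/\Phi$.*

*Proof:* Order $V$ so that every cluster is an interval. Fix a cluster $K$ with $|K|\ge2$ and a value $\sigma$ attaining $\Phi_K$. Put $M=M_K(\sigma)$, so that $1\le M\le n^3$. We have $\sigma^2<4M$, since otherwise (5) would make $\sigma/2$ a better choice. Define $N$ and $\nu$ by

$$4M\le2^N<8M,\qquad \nu=\max\{\log\sigma,\lceil N/\ell\rceil\}.$$

Then $1\le\nu\le N/2$, $N\le\ell\nu$ and $2^\nu\le4\sigma n^{3/\ell}$. Hence

$$\Psi_K:=2^{2N-\nu}\ge n^{-3/\ell}\Phi_K. \tag{7}$$

*Tokens.* Place $2^N$ tokens on the nodes of $K$ so that each cluster $S\subsetneq K$ receives at most $8\varphi_\sigma(S)$ of them. This can be done from the top down. Indeed, $M_K(\sigma)$ is the sum of $\min\{\varphi_\sigma(S),M_S(\sigma)\}$ over the maximal clusters $S\subsetneq K$, where $M_S=\infty$ for singletons, and the same recursion holds inside each $S$.

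Number the tokens from $0$ to $2^N-1$ along the order of $V$. Write the binary digits of a token as $w\,u_1v_1\cdots u_\nu v_\nu$, where $w$ has $N-2\nu$ digits. Call the word $uw$ its *head* and the word $wv$ its *tail*.

The tokens in a cluster $S\subsetneq K$ form an interval. Let $2^i$ be the largest power of two not exceeding $\min\{\beta(S),\sigma\}$, so that $i\le\nu$. The interval has length less than $16\beta(S)2^i$. It therefore meets at most $16\beta(S)/2^i+2$ intervals of the form $[j4^i,(j+1)4^i)$. Each of these has $2^i$ heads and $2^i$ tails. So at most $36\beta(S)$ words occur as a head or a tail in $S$.

*Blocks.* For each word $z$ of length $N-\nu$, list in order the nodes carrying a token with head or tail $z$. The block $B_{K,z}$ will visit these nodes in turn.

Consider the pairs of consecutive nodes in all these lists, for all $K$. A cluster $S$ separates at most two pairs of each list, and none unless $S\subsetneq K$ and the list meets $S$. So it separates at most $72h\beta(S)$ pairs in total.

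Apply Theorem 2 after scaling, and choose one path per pair by randomized rounding (Raghavan and Thompson (1987)). This gives paths using each edge $O(\log^4n)$ times. Concatenate them to form the blocks. At most $36h\Delta$ blocks start at any node, so property 1 holds.

*The random sequence.* Choose $K$ with probability proportional to $\Psi_K$. Then choose a uniformly random cyclic binary word of length $k\nu$. Let $z_i$ be its subword of length $N-\nu$ starting at position $i\nu$, and put $B_i=B_{K,z_i}$. The words $z_i$ and $z_{i+1}$ are the head and tail of a common token, which gives property 2.

Take one index in each third. Of the three cyclic gaps between these indices, any two sum to more than $2\ell$. So two gaps are at least $\ell$, and the third is at least 1. The three subwords therefore cover at least $2(N-\nu)+\nu$ positions. Three given blocks thus occur at these indices with probability at most $1/\sum_K\Psi_K$. Summing over the indices and using (7) gives property 3. ∎

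Call $\omega$ *good* if no edge of $G$ meets blocks of all three colors. By Lemma 3,

$$\Pr[\omega\text{ is not good}]\le m(2c)^3\theta. \tag{8}$$

We next extract a cycle from each good sequence, using pieces from a fixed family. A *strand* is a block, or a subwalk $w_{j\pi},\dots,w_{\min\{(j+1)\pi,e\}}$ of a block $w_0,\dots,w_e$ read in either direction. Here $\pi\le e$ is a power of two and $0\le j<e/\pi$. Each strand remembers the block it comes from, called its *parent*. A node lies in at most $c'=O(c\log(cn))$ strands.

We list the nodes of a strand in order of first visit. Every prefix of this list induces a connected subgraph. Colors are taken modulo 3, and $p=k+6$.

**Lemma 4** *For every good $\omega$, one can choose at most $p$ strands, called its frame, as follows. For each color $a$ the frame has body strands, with union $D_a$, and one tip $T_a$. Their parents have color $a$ in $\omega$. Moreover:*

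1. *$D_a$ is connected, and $T_a$ starts in $D_a$ and meets $D_{a+1}$;*
2. *$D_a$ is disjoint from the strands of color $a+1$, and $T_a$ is disjoint from the strands of color $a-1$.*

*Proof:* Let $U_a$ initially be the union of the blocks of color $a$. These three sets intersect pairwise. For $a=1,2,3$ in turn, we replace $U_a$ by a subset $D_a\cup T_a$ such that

- $D_a$ is connected, meets $U_{a-1}$ and avoids $U_{a+1}$;
- $T_a$ starts in $D_a$, meets $U_{a+1}$ and avoids $U_{a-1}$.

Each replacement preserves pairwise intersection. At the end $\emptyset\ne U_a\cap U_{a+1}\subseteq T_a\cap D_{a+1}$, which gives the lemma.

Take a shortest chain $B^1,\dots,B^q$ of blocks of color $a$ such that consecutive blocks intersect, $B^1$ meets $U_{a-1}$, and $B^q$ meets $U_{a+1}$. Then only $B^1$ meets $U_{a-1}$ and only $B^q$ meets $U_{a+1}$. Make $B^1,\dots,B^{q-1}$ body strands.

Let $U^-=B^{q-1}$ if $q\ge2$, and $U^-=U_{a-1}$ if $q=1$. Choose a shortest subwalk $w_i,\dots,w_j$ of $B^q$, in either direction, from $U^-$ to $U_{a+1}$. Its length $d=j-i$ is positive, by minimality of the chain if $q\ge2$ and by goodness if $q=1$.

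If $d=1$, goodness forces $q\ge2$, and we take $T_a=(w_i,w_j)$.

If $d\ge2$, let $\pi$ be the largest power of two smaller than $d$. The subwalk shares steps with two or three consecutive strands of scale $\pi$. Make the last of these the tip and the others body strands. These body strands occupy positions strictly between $i-d$ and $j$, so they avoid $U_{a+1}$ by minimality of $d$. The tip occupies positions strictly between $i$ and $j+d$, so it avoids $U^-$. It therefore avoids $U_{a-1}$, whether $q=1$ or $q\ge2$.

In both cases the required properties hold, and color $a$ uses at most $k/3+2$ strands. ∎

Fix a frame for each good $\omega$. Its three tips are pairwise disjoint. Let $T_a^\circ$ be the longest prefix of $T_a$ that avoids $D_{a+1}$, and put

$$Q_a=D_a\cup T_a^\circ,\qquad X=Q_1\cup Q_2\cup Q_3.$$

The sets $Q_a$ are disjoint and connected, and some edge $e_a$ joins $Q_a$ to $Q_{a+1}$. So there is a cycle $C$ containing $e_1,e_2,e_3$ whose other edges each lie inside one of the $Q_a$.

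Identify subsets of $V$ with vectors in $\{0,1\}^V$, added modulo 2. A set $A\subseteq\{0,1\}^V$ *serves* $(s,\omega)$ if $s\in A$ and, for each color $a$, no element of $A$ agrees with $s+\mathbf 1_{Q_a}$ on $X$. Put $r=\rho(G)$, and note that $r=O(n^3)$.

**Lemma 5** *There are sets $A_1,\dots,A_r\subseteq\{0,1\}^V$ such that every pair $(s,\omega)$ with $\omega$ good is served by one of them.*

*Proof:* Take a formulation with $r$ inequalities of a polytope between $\operatorname{CUTP}(G)$ and $\operatorname{METP}(G)$. For each $s$ fix a lift $y(s)$ of the cut $\delta(s)$. Let $A_j$ be the set of $s$ for which the $j$th inequality is strict at $y(s)$.

Given $(s,\omega)$, let $F=(\delta(s)\cap C)\mathbin\triangle\{e_1,e_2,e_3\}$, a set of odd size. The slack of (1) at a cut $\delta(s')$ is $|(\delta(s')\cap C)\mathbin\triangle F|-1$. It equals 2 for $s'=s$. It equals 0 whenever $s'$ agrees on $X$ with some $s+\mathbf 1_{Q_a}$.

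Let $y^*$ be the average of $y(s')$ over all such $s'$. If no $A_j$ serves $(s,\omega)$, then every inequality that is strict at $y(s)$ is strict at $y^*$. So $y^*+\epsilon(y^*-y(s))$ is feasible for small $\epsilon>0$. Its projection violates (1), a contradiction. ∎

We now bound the probability that a fixed set $A$ serves $(s,\omega)$, where $s$ is uniform and independent of $\omega$. For $Y\subseteq V$, let $g_Y(s)$ be the proportion of members of $A$ among the vectors that agree with $s$ on $Y$. Put

$$t=\lceil\log(4r(n+1)^p)\rceil=O(k\log n).$$

Call $(s,\omega)$ *rich* if $g_Y(s)\ge2^{-t}$ for every union $Y$ of prefixes of frame strands, including the empty union. For each $Y$ we have $\Pr[s\in A,\ g_Y(s)<2^{-t}]\le2^{-t}$. Hence, for each good $\omega$,

$$\Pr_s[s\in A\text{ and }(s,\omega)\text{ is not rich}]\le\frac1{4r}. \tag{9}$$

For rich pairs we work on an auxiliary product space. Its coordinates are a uniform bit $y_v$ for each node $v$, and a bit $\xi_B$ for each strand $B$, equal to 1 with probability

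$$\eta=\frac1{2c'(t+1)}.$$

For a set $Y$ of coordinates, $\mathbb E_Y$ denotes conditional expectation given those coordinates. Let $\bar B$ be the list consisting of $\xi_B$ followed by the node coordinates of $B$ in order. The *used part* of a body strand $B$ is $\bar B$. The used part of a tip $T_a$ is the prefix of $\bar T_a$ ending at the last node of $T_a^\circ$.

Put $L=\lfloor\log(n+1)\rfloor+1$. If the used part of a tip has length $j$, the binary expansion of $j$ splits $(0,j]$ into at most $L$ dyadic intervals.

A *type* $\kappa$ of $\omega$ is a nonempty set of frame strands, each labeled "body" or "tip", with two prefixes $B^-\subset B^+$ of $\bar B$ specified for each of them:

- for a body strand, $B^-=\emptyset$ and $B^+=\bar B$;
- for a tip, $B^+\setminus B^-$ is one of the dyadic intervals just defined.

Each $\omega$ has at most $N_1=2^pL^3$ types. Colors are not part of the data of a type, and a type may belong to many sequences $\omega$. Let $\operatorname{supp}\kappa$ be the set of nodes occurring in the lists $B^+$. Define

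$$\nabla_\kappa=\sum_{I\subseteq\kappa}(-1)^{|\kappa\setminus I|}\,\mathbb E_{Y(I)},\qquad Y(I)=\bigcup_{B\in I}B^+\cup\bigcup_{B\in\kappa\setminus I}B^-.$$

Let $J$ be a set of frame strands and $Y_J$ the union of their used parts. Inclusion–exclusion over $J$, followed by telescoping along each tip, gives

$$\mathbb E_{Y_J}=\mathbb E_\emptyset+\sum_{\kappa\text{ a type of }\omega\text{ with all strands in }J}\nabla_\kappa . \tag{10}$$

Let $f(y,\xi)$ be a function with values in $[0,1]$. Call $\kappa$ *active* for $(f,s)$ if

$$|\nabla_\kappa f(s+\mathbf 1_Y,\mathbf 1)|\ge\frac1{2N_1}$$

for some $Y$ that is the node set of a union, possibly empty, of lists $B^+$ of $\kappa$. For fixed $f$, this depends only on the restriction of $s$ to $\operatorname{supp}\kappa$.

**Lemma 6** *For each such $f$ and uniform $s$, the expected number of active types, among the types of all good sequences, is at most $N_2=(ck\log n)^{O(k^2)}$.*

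*Proof:* Let $(\chi_\alpha)$ be the orthonormal product basis, indexed by sets $\alpha$ of coordinates. Then $\mathbb E_Y\chi_\alpha$ equals $\chi_\alpha$ if $\alpha\subseteq Y$, and 0 otherwise. So $\nabla_\kappa$ multiplies $\chi_\alpha$ by an integer of absolute value at most $2^p$.

Fix $\alpha$. We count the types for which this integer is nonzero. For such a type and each $B\in\kappa$, there is $I\subseteq\kappa\setminus\{B\}$ with

$$\alpha\subseteq Y(I\cup\{B\}),\qquad\alpha\not\subseteq Y(I). \tag{11}$$

Discarding unnecessary strands shows that $B$ belongs to an inclusion-minimal cover of $\alpha$. This cover consists of at most $p$ lists: whole body lists, and prefixes of at most three pairwise disjoint tips.

We claim that $\alpha$ and any proper subset of the labeled strands of such a cover determine at most three coordinates, one of which lies in a further strand of the cover. Remove the known body lists from $\alpha$, leaving $\alpha'$.

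- If $\alpha'$ has a coordinate outside all known tips, take the first one in a fixed order.
- Otherwise, take the last coordinate of $\alpha'$ in each known tip that meets $\alpha'$. By minimality, the known strands do not cover $\alpha$. So one of these coordinates lies beyond the prefix chosen in its tip. It lies in no other known strand, and hence in a further one.

This proves the claim. A coordinate lies in at most $c'$ lists and there are two labels. So at most $p(6c')^p$ labeled sets of strands arise from minimal covers. They contain at most $\Gamma=p^2(6c')^p$ labeled strands altogether. Thus there are at most $(\Gamma+1)^p$ choices for the labeled strands of $\kappa$.

Now let $B$ be a tip of $\kappa$, and take $I$ as in (11). Remove from $\alpha$ the body lists of $I$. As the tips are disjoint, the last remaining coordinate in $\bar B$ lies in $B^+\setminus B^-$. This leaves at most $2^pL$ choices for that dyadic interval.

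Parseval's identity and $\mathbb Ef^2\le1$ now give

$$\sum_\kappa\mathbb E(\nabla_\kappa f)^2\le4^p(\Gamma+1)^p(2^pL)^3 .$$

The function $\nabla_\kappa f$ depends on at most $p$ of the bits $\xi_B$. By Markov's inequality and a union bound over $Y$, the type $\kappa$ is active with probability at most $2^p\cdot4N_1^2\,\eta^{-p}\,\mathbb E(\nabla_\kappa f)^2$. Summing over $\kappa$ proves the lemma. ∎

We apply Lemma 6 to the following functions. Let $Z\subseteq V$ and $z\in\{0,1\}^Z$, and let $T$ be a strand or the empty list. Write $T[i]$ for the first $i$ nodes of $T$. Given $(y,\xi)$:

- let $y'$ be $y$ with its coordinates in $Z$ replaced by $z$;
- let $i^*$ be the largest $i\le|T|$ such that $g_{Z\cup T[j]}(y')\ge2^{-t}$ for all $0\le j\le i$;
- let $W$ be the union of the strands $B\ne T$ with $\xi_B=1$.

Put $f_{Z,z,T}(y,\xi)=1$ if $i^*$ exists and some element of $A$ agrees with $y'$ on $Z\cup T[i^*]\cup W$. Otherwise put $f_{Z,z,T}(y,\xi)=0$. This function does not depend on $\xi_T$ or on the coordinates of $y$ in $Z$.

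**Lemma 7** *Suppose that $A$ serves a rich pair $(s,\omega)$. Let $b$ be a color and let $J$ be a set of frame strands, none of color $b$. Let $T=T_{b-1}$ if this tip belongs to $J$, and let $T$ be empty otherwise. Let $Z$ be a union of prefixes of frame strands that avoids $Q_b$ and contains all strands of $J\setminus\{T\}$. Then some type of $\omega$ containing a strand outside $J$ is active for $(f_{Z,s|_Z,T},s)$.*

*Proof:* Write $f=f_{Z,s|_Z,T}$ and $s'=s+\mathbf 1_{Q_b}$. Let $Y_0$ be the used part of $T$. Let $Y_1$ be the union of $Y_0$ and the used parts of the frame strands outside $J$. If $T$ is empty, then $Y_0$ and $T^\circ$ are empty.

The vectors $s$ and $s'$ agree on $Z\cup T^\circ$. By richness, $i^*\ge|T^\circ|$ whenever $y$ agrees with $s'$ on $T^\circ$.

Suppose $(y,\xi)$ agrees with $(s',\mathbf 1)$ on $Y_1$. Then $y'$ agrees with $s'$ on $X$, and $X\subseteq Z\cup T[i^*]\cup W$. Since $A$ serves $(s,\omega)$, we get $f(y,\xi)=0$. Hence

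$$\mathbb E_{Y_1}f(s',\mathbf 1)=0. \tag{12}$$

We next show that

$$\mathbb E_{Y_0}f(s',\mathbf 1)\ge\tfrac12. \tag{13}$$

Condition further on $i^*=i$ and on the values of $y$ on $T[i]$ and at the next node $v^+$ of $T$, if there is one. These values determine the event $i^*=i$.

Let $V'=V\setminus(Z\cup T[i])$. The elements of $A$ that agree with $y'$ outside $V'$ form a set $A'\subseteq\{0,1\}^{V'}$ of density at least $2^{-t}$. We use the entropy argument behind Shearer's inequality (Chung et al. (1986)). Order $V'$, let $\zeta$ be uniform in $A'$, and put

$$\gamma_v=1-H(\zeta_v\mid\zeta_u,\ u<v).$$

Then $\gamma_v\ge0$ and $\sum_v\gamma_v\le t$. For $U\subseteq V'$, the chain rule gives $H(\zeta|_U)\ge|U|-\gamma(U)$. So the projection of $A'$ on $U$ has density at least $2^{-\gamma(U)}\ge1-\gamma(U)$.

For fixed $W$ not containing $v^+$, the restriction of $y$ to $W\cap V'$ is uniform. So $f=1$ with probability at least $1-\gamma(W\cap V')$. Each node belongs to $W$ with probability at most $c'\eta$. The conditional mean of $f$ is therefore at least $1-c'\eta-c'\eta t=1/2$, which proves (13).

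By (10), $\mathbb E_{Y_1}-\mathbb E_{Y_0}$ is a sum of at most $N_1$ operators $\nabla_\kappa$, each $\kappa$ being a type of $\omega$ with a strand outside $J$. By (12) and (13), one of them satisfies $|\nabla_\kappa f(s',\mathbf 1)|\ge1/(2N_1)$. Finally, $Q_b\cap\operatorname{supp}\kappa$ is the node set of the union of the lists $B^+$ of color $b$. So $\kappa$ is active. ∎

**Lemma 8** *For every $A\subseteq\{0,1\}^V$,*

$$\Pr[\omega\text{ is good},\ (s,\omega)\text{ is rich, and }A\text{ serves it}]\le(ck\log n)^{O(k^3)}\,\theta .$$

*Proof:* A *certificate* is a sequence $(T^1,\kappa_1,\dots,T^q,\kappa_q)$ with $1\le q\le p$, where the $\kappa_i$ are types containing at most $p$ strands altogether. Writing $J_i$ for the set of strands in $\kappa_1,\dots,\kappa_{i-1}$, we require that $T^i$ be a member of $J_i$ or empty. Define $Z_1=\emptyset$ and

$$Z_i=Z_{i-1}\cup\operatorname{supp}\kappa_{i-1}\cup\bigcup_{B\in J_i\setminus\{T^i\}}B .$$

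Say that $s$ *validates* the certificate if, for every $i$, the type $\kappa_i$ is active for $(f_{Z_i,s|_{Z_i},T^i},s)$.

Fix the first $i-1$ steps of a certificate and one of the at most $p+1$ choices of $T^i$. Validity of the earlier steps depends only on $s|_{Z_i}$. Given $s|_{Z_i}$, the function used at step $i$ is fixed and does not depend on the coordinates in $Z_i$. Lemma 6 thus bounds the conditional expected number of active types $\kappa_i$ by $N_2$. Therefore the expected number of validated certificates is at most

$$N_3=\sum_{q=1}^p\big((p+1)N_2\big)^q=(ck\log n)^{O(k^3)}.$$

Suppose now that $A$ serves a rich pair $(s,\omega)$. We build a validated certificate from types of $\omega$, continuing as long as $J_i$ misses a color. At the first step let $b$ be any color. At later steps let $b$ be the missing color for which $b-1$ is present in $J_i$. Choose $T^i$ as in Lemma 7.

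To apply that lemma, we must check that $Z_i$ avoids $Q_b$. The supports and body strands in $Z_i$ lie in sets $Q_a$ with $a\ne b$. A whole tip is added only at a step where it has color $b+1$ and color $b-1$ is also present. From that step on $b$ does not change, and $T_{b+1}$ avoids $Q_b$ by Lemma 4.

So Lemma 7 supplies an active type $\kappa_i$ with a new strand. After at most $p$ steps, the certificate contains strands of all three colors.

For a fixed certificate, the probability that three of its strands have parents of colors $1,2,3$ in $\omega$ is at most $p^3\theta$. Since $s$ and $\omega$ are independent, the probability in the statement is at most $N_3p^3\theta$. ∎

*Proof of Theorem 3:* If $m(2c)^3\theta>1/2$, then $1/\theta\le16c^3r$, because $r\ge m$. Otherwise $\omega$ is good with probability at least $1/2$, by (8). Lemma 5, inequality (9) and Lemma 8 then give

$$\frac12\le r\cdot\frac1{4r}+r\,(ck\log n)^{O(k^3)}\theta .$$

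In both cases $1/\theta\le(ck\log n)^{O(k^3)}r$. Substituting the values of $\theta$, $c$ and $k$ gives

$$\Phi\le n^{3/\ell}(\Delta\ell\log n)^{O(\ell^3)}\rho(G).$$

The stated bound follows on taking $\ell=3+\lfloor(\log n/\log(\Delta\log n))^{1/4}\rfloor$. The assertions about $\mathcal T^*$ follow from Proposition 1, Theorem 1 and Remark 1. ∎

**Corollary 1** *For connected graphs with $\Delta=n^{o(1)}$, the quantities $|\mathcal T^*|+m$, $\Phi+m$, $\rho(G)$ and $\operatorname{xc}(\operatorname{METP}(G))$ are within a factor $n^{o(1)}$ of each other. In particular, the last two can be approximated within that factor in polynomial time.*

If moreover $G$ has no $K_5$ minor, then $\operatorname{CUTP}(G)=\operatorname{METP}(G)$ by Barahona and Mahjoub (1986). Corollary 1 then applies to the cut polytope itself.

## 4 Formulation sizes in grids and expanders

A $\gamma$-*expander* is a graph in which $|\delta(S)|\ge\gamma|S|$ whenever $|S|\le n/2$.

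**Corollary 2** *The quantities $|\mathcal T^*|+m$, $\rho(G)$ and $\operatorname{xc}(\operatorname{METP}(G))$ are all*

1. *$n^{2-1/d+o(1)}$ for the $d$-dimensional grid with equal sides and $n$ nodes, where $d\ge2$ is fixed;*
2. *$n^{2-o(1)}$ for $\gamma$-expanders of bounded degree, where $\gamma>0$ is fixed.*

*Proof:* Let $K$ be a minimal cluster of $\mathcal H_0$ with $|K|>n/2$. Every cluster $S\subsetneq K$ has at most $n/2$ nodes. In an expander this gives $M_K(1)\ge\gamma n/2$, so $\Phi=\Omega(n^2)$. The upper bound is $m(n-2)=O(n^2)$.

In the grid, such clusters satisfy $\beta(S)=\Omega(|S|^{1-1/d})$ by the edge-isoperimetric inequality of Bollobás and Leader (1991). For $\sigma=\Theta(n^{1/d})$ we get $\varphi_\sigma(S)=\Omega(|S|)$. Hence $M_K(\sigma)=\Omega(n)$ and $\Phi=\Omega(n^{2-1/d})$.

For the upper bound we may enlarge the grid so that its side is a power of two, since the metric polytope of a subgraph is a projection of that of the graph. Take the hierarchy of dyadic subcubes. A subcube $K$ of side $\lambda\ge2$ can be partitioned into singletons or into its $2^d$ children. So $M_K(\sigma)=O(\min\{\lambda^d,\sigma\lambda^{d-1}\})$ and $\Phi_K=O(\lambda^{2d-1})$. These terms sum to $O(n^{2-1/d})$. Theorem 1, Proposition 1 and Corollary 1 complete the proof. ∎

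Thus the minimum size for the three-dimensional grid is $n^{5/3+o(1)}$, whereas $|\mathcal T'|=\Theta(n^2)$.

**Example 1** Take a cubic expander with $N$ nodes and replace each edge by a path with $N$ inner nodes, so that $n=\Theta(N^2)$. Form a hierarchy from $V$, the singletons, and the interiors of these paths, halved recursively. Then $\Phi_V=O(N^2)$ and $\Phi_K=O(1)$ for the other clusters. Proposition 1 gives a sufficient set of $O(n\log n)$ triples. In contrast, the treewidth is $\Omega(N)$, so every chordal supergraph has $\Omega(n^{3/2})$ triangles, and $|\mathcal T'|=\Theta(n^2)$.

## 5 Conclusions

We have given, for every connected graph, a polynomial-time selection of triangle inequalities that describes $\operatorname{METP}(G)$ and $\operatorname{MET}(G)$ with at most $m(n-2)$ triples. In graphs of maximum degree $n^{o(1)}$, no linear relaxation of max-cut that implies the cycle inequalities can be smaller by more than a factor $n^{o(1)}$. In that range, formulations of $\operatorname{METP}(G)$ of size $n^{1+o(1)}$ exist exactly when $\Phi\le n^{1+o(1)}$.

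Three questions remain open. The first is whether a similar guarantee holds for graphs of large degree, where edge cuts can greatly overestimate the size of node separators. The second is whether the factor in Theorem 3 can be made polylogarithmic for bounded degree. The third concerns $\operatorname{MET}(G)$: Lemma 5 uses cycle inequalities with arbitrary odd sets $F$, so it gives no lower bound for the metric cone.
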